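# AN ELLIPSOID TRUST REGION BUNDLE METHOD THAT GAINS BY WEAKENING ITS CUTS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask whether stored linearizations can reduce the worst-case number of function evaluations of the ellipsoid method. As in Kiwiel's ellipsoid trust region bundle method, the ellipsoid may change only by least volume updates with single cuts, and trial points must lie in the ellipsoid shrunk $2N$ times about its center. For a convex 1-Lipschitz function on $\mathbb R^N$ with a minimizer in the unit ball, we give such a method that reaches accuracy $\varepsilon$ in $O(N^{3/2}\ln(1/\varepsilon)+N\ln^2(1/\varepsilon))$ evaluations. The classical bound is $O(N^2\ln(1/\varepsilon))$. The method stores all linearizations, assumes exact computation of certain integrals, and deliberately weakens its cuts. Some change of the usual updating rule is necessary. For large $N$, with Kiwiel's deepest cut rule, every choice of trial points in this region needs about $N^2/\ln^4N$ evaluations or more, in the worst case, to get an error below $1/(4N)$.

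AMS subject classification. Primary: 90C25. Secondary: 65K05, 90C60.

Key words: Nonsmooth Optimization, Ellipsoid Algorithm, Bundle Method, Shallow Cuts, Oracle Complexity.

## 1 - INTRODUCTION

This paper studies how many evaluations an ellipsoid method with memory needs to minimize a convex function $f$ on $\mathbb R^N$, $N\ge2$. We assume that $f$ is 1-Lipschitz and has a minimizer $x^*$ in the unit ball. An evaluation at a trial point $y^j$ returns $f(y^j)$ and a subgradient $g^j$, and hence the linearization $f_j(x)=f(y^j)+\langle g^j,x-y^j\rangle$. We seek a trial point with error $f(y^j)-f(x^*)\le\varepsilon$, where $0<\varepsilon\le1/2$.

The ellipsoid method needs $O(N^2\ln(1/\varepsilon))$ evaluations [N1]. It uses each linearization once. Kiwiel [K1] proposed to store the linearizations, to cut the ellipsoid with them and with their aggregates, and to choose trial points in a trust region around its center. For linear inequalities, related cuts appear in [G1] and [G2]. In Kiwiel's tests one evaluation paid for many ellipsoid updates. He left open both the rate of convergence and the best updating strategy.

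We formalize his setting as follows. A *method of radius $r$* starts with the unit ball as its ellipsoid $E$ and evaluates $f$ at the origin. It may then perform two operations, in any order.

(a) Evaluate $f$ at a point of $rE$, the ellipsoid $E$ scaled by $r$ about its center.

(b) Choose a convex combination $\tilde f$ of the known linearizations and a half-space $H$ containing the *cut* $\{x:\tilde f(x)\le\bar f\}$, where $\bar f$ is the least value found. Replace $E$ by the least volume ellipsoid containing $E\cap H$.

Thus $x^*\in E$ at all times. Kiwiel's implementation aims at $r=1/(2N)$. For this radius and $\varepsilon\le1/N$, we know of no earlier bound of smaller order than $N^2$, whatever the memory or the computing effort.

We prove two results.

- There is a method of radius $1/(2N)$ that needs $O(N^{3/2}\ln(1/\varepsilon)+N\ln^2(1/\varepsilon))$ evaluations (Theorem 4.4). For $\varepsilon\ge e^{-\sqrt N}$ this gains a factor $\sqrt N$.
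- Suppose a method of radius at most $2/(3N)$ updates its ellipsoid by the deepest cut rule implemented in [K1]. Then, for large $N$, it can still have error at least $1/(4N)$ after $\lfloor N^2/\ln^4N\rfloor$ evaluations, however it chooses its trial points (Theorem 5.2).

Methods whose trial points are unrestricted need only $O(N\ln(N/\varepsilon))$ evaluations [V1], [J1], [O1], and we do not improve on them. The subgradient ellipsoid method [R1] improves the classical bound at low accuracy, but keeps the factor $N^2$ at high accuracy. The closest work on small trust regions is [C1], where about $r^{-2/3}$ minimizations over balls of radius $r$ suffice. At about $N$ evaluations per ball this suggests $N^{5/3}$, but those balls are placed by extrapolation, which operation (b) does not provide.

Section 2 derives the method, Section 3 states it, and Section 4 bounds its number of evaluations. Section 5 proves the lower bound. Section 6 concludes.

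We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $|x|_A=\langle Ax,x\rangle^{1/2}$. The polyhedral model is $\hat f=\max_jf_j$. Expectation is denoted by $\mathbb E$.

## 2 - DERIVATION OF THE METHOD

Choose coordinates in which $E$ is the unit ball. The half-space $H=\{x:\langle d,x\rangle\ge\omega\}$, with $|d|=1$, is said to have *depth* $\omega$. For $-1/N<\omega<1$, the least volume ellipsoid containing $E\cap H$ has center $\tau d$, semi-axis $1-\tau$ along $d$, and all other semi-axes equal to $\beta$, where (see [T1])

$$\tau=\frac{1+N\omega}{N+1},\qquad \beta^2=\frac{N^2(1-\omega^2)}{N^2-1}=1+\frac{2\tau}{N-1}-\frac{N+1}{N-1}\tau^2. \tag{2.1}$$

By weakening a cut we can move the center as little as we please.

**Lemma 2.1.** Suppose some cut is contained in $\{x:\langle p,x\rangle\le|p|/(2N)\}$, where $p\ne0$, and let $0<\tau\le1/(2N+2)$. Then operation (b) can move the center to $-\tau p/|p|$, with $1\le\beta^2\le1+2\tau/(N-1)$.

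**Proof.** Take $d=-p/|p|$ and $\omega=((N+1)\tau-1)/N\le-1/(2N)$ in (2.1). ∎

We call this update a *short step*. Our method uses only short steps, and it does not aim at reducing the volume.

The following heuristic suggests the exponent $3/2$. Short steps need an aggregate linearization that is accurate to about $1/N$ at the center. Along a line, a convex function can be approximated to this accuracy by about $\sqrt N$ linear pieces. If each piece can be learned with about $N$ evaluations, the total is $N^{3/2}$.

To make this precise we need a direction with two properties. It must come from an aggregate subgradient, so that Lemma 2.1 applies. It must also be a center of gravity, so that a failed trial is informative.

Set

$$r=\frac1{2N},\qquad\theta=\frac1{48N},\qquad K=\big\lceil C\big(N^{3/2}+N\ln(1/\varepsilon)\big)\big\rceil,\qquad\eta=\frac{N+2}K,$$

where the absolute constant $C$ is fixed in Section 4. The method maintains a scale $\Delta>0$. Until the end of Section 4 we use *normalized units*: the current ellipsoid is the unit ball, and $f$ has been divided by $\Delta$. The value $f(0)$ at the center will always be known. We write

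$$f_j(x)=f(0)-\alpha_j+\langle g^j,x\rangle,\qquad\alpha_j\ge0.$$

An *aggregate* is a convex combination $(p,\alpha)$ of the pairs $(g^j,\alpha_j)$.

For $v\in\mathbb R^N$ and $\mu\ge0$ define

$$\phi(v,\mu)=\min_j\{\mu\alpha_j-\langle g^j,v\rangle\},\qquad U=\phi-\tfrac12|v|^2-\theta\mu-\tfrac12\theta^2\mu^2,\qquad Z=\int e^{KU}\,dv\,d\mu. \tag{2.2}$$

Without its last term, maximizing $U$ is dual to minimizing $|p|^2/2$ over aggregates with $\alpha\le\theta$. That is the direction finding subproblem of [L1]. We replace the maximizer by a mean.

Give $(v,\mu)$ the log-concave density $e^{KU}/Z$, and let $j(v,\mu)$ be the first index attaining the minimum in (2.2). Put

$$(\bar v,\bar\mu)=\mathbb E(v,\mu),\qquad(p,\alpha)=\mathbb E\big(g^{j(v,\mu)},\alpha_{j(v,\mu)}\big),\qquad\bar w=\mathbb E\phi-1/K. \tag{2.3}$$

Then $(p,\alpha)$ is an aggregate.

**Lemma 2.2.** We have

$$\bar v=-p,\qquad\alpha\le\theta(1+\theta\bar\mu),\qquad\bar w\ge|p|^2+\theta^2\bar\mu^2+\theta\bar\mu-\eta. \tag{2.4}$$

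**Proof.** Integration by parts gives $\mathbb E\nabla_vU=0$. It also gives $\mathbb E\,\partial_\mu U\le0$, because of the boundary term at $\mu=0$. These are the first two relations. In the same way,

$$K\,\mathbb E\big(\langle v,\nabla_vU\rangle+\mu\,\partial_\mu U\big)=-(N+1).$$

Since $\phi$ is positively homogeneous, this says that $\mathbb E\phi=\mathbb E|v|^2+\theta^2\mathbb E\mu^2+\theta\bar\mu-(N+1)/K$. Jensen's inequality gives the third relation. ∎

We shall use three known facts.

**(F1)** A half-space containing the mean of a log-concave distribution has probability at least $1/e$ [L2, Lemma 5.12].

**(F2)** Run $K$ steps of the center of gravity method for a convex function on a convex body. The error of the best trial point is at most $(1-1/e)^{K/N}$ times the variation of the function on the body [B2, Theorem 2.1].

**(F3)** A density of the form $e^{-K|\zeta|^2/2}$ times a log-concave function has covariance at most $I/K$ [B1].

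Suppose $\zeta$ has a density as in (F3) and mean zero. Applying (F3) to exponential tilts of this density gives $\ln\mathbb Ee^{\langle b,\zeta\rangle}\le|b|^2/(2K)$. Averaging over a Gaussian $b$ with covariance $2Q$ gives

$$\mathbb Ee^{\langle Q\zeta,\zeta\rangle}\le\det(I-2Q/K)^{-1/2}\le e^{2\operatorname{tr}Q/K}\qquad\text{for }0\preceq Q\preceq KI/4.$$

By the Cauchy–Schwarz inequality,

$$\ln\mathbb Ee^{\langle b,\zeta\rangle+\langle Q\zeta,\zeta\rangle}\le\frac{|b|^2+2\operatorname{tr}Q}K\qquad\text{for }0\preceq Q\preceq KI/8. \tag{2.5}$$

## 3 - THE METHOD

Every evaluation adds its linearization to the model. The units are renormalized whenever $E$ or $\Delta$ changes.

**Algorithm 3.1**

*Step 0 (Initialization).* Let $E$ be the unit ball, set $\Delta=4$, and evaluate $f$ at the origin.

*Step 1 (Proximal search).* Perform $K$ steps of the center of gravity method for $f(x)+|x|^2/(2r)$ on the ball $|x|\le r$. Let $\hat y=-r\hat p$ minimize $\hat f(x)+|x|^2/(2r)$ over $\mathbb R^N$. Evaluate $f$ at $\hat y$.

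*Step 2 (Stopping criterion).* If $\Delta|\hat p|\le\varepsilon/4$, stop and return $\hat y$.

*Step 3 (Rescaling).* Compute $\Delta_+=\Delta(1-r|\hat p|)|\hat p|$. Take a short step to $\hat y$ and replace $\Delta$ by $\Delta_+$.

*Step 4 (Direction finding).* Compute $p$ and $\bar w$ from (2.3). If $|p|\le1/4$, go to Step 1.

*Step 5 (Descent test).* Evaluate $f$ at $y=-p/(K|p|)$. If

$$f(y)\le f(0)-\bar w/(K|p|), \tag{3.1}$$

take a short step to $y$ (a *serious step*). Otherwise keep $E$ (a *null step*). Go to Step 4.

A *cycle* runs from one entry to Step 1 until the next. Steps 4 and 5 reduce the norm of the aggregate subgradient. Step 1 then reduces its linearization error, so that the next cycle can work at a smaller scale. We count only evaluations of $f$, and all integrals are taken to be exact.

## 4 - CONVERGENCE

Let $J=1+\log_2(32/\varepsilon)$ and $\Lambda=8e^{13J}/\varepsilon$. Then $\ln\Lambda=O(\ln(1/\varepsilon))$, independently of $C$. Hence we can fix $C$ so large that

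$$K\theta\ge8,\qquad\frac{30\eta^2}\theta+\frac{20}K+\frac2{K\theta}\le\frac1{80}, \tag{4.1}$$

$$3(N+2)+(N+1)\ln(K\Lambda)\le\frac K{10},\qquad8\Lambda^{3/2}(1-1/e)^{K/(2N)}\le\frac{\theta\varepsilon}8. \tag{4.2}$$

In the next three lemmas we assume that

$$\Delta\le4\ \text{ and }\ f\text{ is }\Lambda\text{-Lipschitz in normalized units.} \tag{4.3}$$

This will be verified in the proof of Theorem 4.4.

**Lemma 4.1.** Suppose Step 1 is entered with an aggregate satisfying $|p|\le1/4$ and $\alpha\le3\theta$. Then $|\hat p|\le1/2$. If Step 2 stops, the error of $\hat y$ in the original units is at most $\varepsilon$. Otherwise the short step of Step 3 is admissible, $\varepsilon/8\le\Delta_+\le\Delta/2$, and $\ln Z\le K/2$ after Step 3.

**Proof.** Let $\hat f$ be the model that defines $\hat y$. Since $\hat p\in\partial\hat f(\hat y)$,

$$f(0)-\alpha-r\langle p,\hat p\rangle\le\hat f(\hat y)\le f(0)-r|\hat p|^2.$$

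Thus $|\hat p|^2\le|\hat p|/4+1/8$, and so $|\hat p|\le1/2$. In particular, $\hat y\in rE$.

The functions $f$ and $\hat f$ have the same values and share the returned subgradients at the trial points. So the center of gravity steps are also a valid run for $\hat f(x)+|x|^2/(2r)$, whose variation on $rE$ is at most $\Lambda$. By (F2) and strong convexity, some trial point $y$ satisfies $|y-\hat y|^2\le\Lambda(1-1/e)^{K/N}$. Put $\hat\alpha=f(\hat y)-\hat f(\hat y)$. Since $f(y)=\hat f(y)$, (4.2) and (4.3) give

$$\Delta\hat\alpha\le8\Lambda|y-\hat y|\le\theta\varepsilon/8.$$

The function $\tilde f(x)=f(\hat y)-\hat\alpha+\langle\hat p,x-\hat y\rangle$ is a convex combination of linearizations. Evaluating it at $x^*\in E$ bounds the error of $\hat y$ by $\Delta(\hat\alpha+2|\hat p|)$. This justifies Step 2.

If Step 2 does not stop, then $\hat\alpha\le\theta|\hat p|$. The cut of $\tilde f$ lies in $\{x:\langle\hat p,x\rangle\le\hat\alpha\}$, so Lemma 2.1 applies with $\tau=r|\hat p|\le1/(4N)$. The bounds on $\Delta_+$ follow.

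In the new units, $\tilde f$ gives an aggregate $(p_0,\alpha_0)$ with $|p_0|=1$ and $\alpha_0\le\theta$. Therefore $U\le-\langle p_0,v\rangle-\frac12|v|^2-\frac12\theta^2\mu^2$, and

$$Z\le e^{K/2}(2\pi/K)^{(N+1)/2}/\theta\le e^{K/2}.\qquad∎$$

**Lemma 4.2.** We always have $\ln Z\ge-K/10$. If $\ln Z\le K/2$, then $|p|\le2$, $\theta\bar\mu\le2$ and $\alpha\le3\theta$.

**Proof.** Let $R^2=|p|^2+\theta^2\bar\mu^2$ and $\delta=1/(K\Lambda)$. Consider the cube $(\bar v,\bar\mu)+[0,\delta]^{N+1}$. The function $\phi$ is concave, nondecreasing in $\mu$ and $\Lambda$-Lipschitz in $v$. Hence on this cube

$$\phi\ge\phi(\bar v,\bar\mu)-\eta\ge\bar w-\eta\ge R^2+\theta\bar\mu-2\eta,$$

while

$$\tfrac12|v|^2+\tfrac12\theta^2\mu^2+\theta\mu\le\tfrac35R^2+3(N+1)\delta^2+\theta\bar\mu+\theta\delta\le\tfrac35R^2+\theta\bar\mu+\eta.$$

Integrating over the cube and using (4.2), we get $\ln Z\ge K(\frac25R^2-\frac1{10})$. If $\ln Z\le K/2$, then $R^2\le3/2$, and (2.4) gives $\alpha\le3\theta$. ∎

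The next lemma shows that serious steps and null steps reduce the same quantity.

**Lemma 4.3.** Suppose Step 5 is entered with $\ln Z\le K/2$. Then its short step, if taken, is admissible, and $\ln Z$ decreases by at least $1/20$.

**Proof.** Put $a=|p|\in(1/4,2]$, $d=\bar v/a$ and $\tau=1/K$, so that $y=\tau d$. Let $Z_+$ denote the new value of $Z$.

*Null step.* Consider the measure with density $\exp K(w-\frac12|v|^2-\theta\mu-\frac12\theta^2\mu^2)$ on the convex set $\{(v,\mu,w):\mu\ge0,\ w\le\phi(v,\mu)\}$. It is log-concave, has mass $Z/K$, and has center of gravity $(\bar v,\bar\mu,\bar w)$.

Let $(g,\alpha_+)$ describe the new linearization. Since (3.1) fails and $a/\tau\ge K/4\ge2/\theta\ge\bar\mu$,

$$\bar w>(a/\tau)\alpha_+-\langle g,\bar v\rangle\ge\bar\mu\alpha_+-\langle g,\bar v\rangle.$$

So the new constraint $w\le\mu\alpha_+-\langle g,v\rangle$ excludes the center of gravity. By (F1), $Z_+\le(1-1/e)Z$.

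*Serious step.* We have $\alpha\le3\theta\le a/(2N)$ and $\bar f\le f(0)$, so Lemma 2.1 applies. We compute in the old coordinates. Write $u=\langle v,d\rangle$ and $v_\perp=v-ud$. By (2.1), the new norm satisfies

$$|v|_+^2\ge(1+2\tau)u^2+\Big(1-\frac{2\tau}{N-1}\Big)|v_\perp|^2.$$

Renormalization multiplies $dv$ by at most $1/(1-\tau)$. By (3.1), the new linearization errors are at most $\alpha_j-\tau\langle g^j,d\rangle-\tau\bar w/a$. Hence

$$\phi_+(v,\mu)\le\phi(v+\mu\tau d,\mu)-\mu\tau\bar w/a.$$

Substitute $v-\mu\tau d$ for $v$ in the integral for $Z_+$. Since $K\tau=1$, we obtain $Z_+/Z\le(1-\tau)^{-1}\mathbb Ee^X$, where

$$X=\mu(u-\bar w/a)-(u-\mu\tau)^2+|v_\perp|^2/(N-1).$$

Now $-(u-\mu\tau)^2\le-a^2-2a(u-a)+2a\tau\mu$. By (2.4),

$$a-\bar w/a+2a\tau\le\chi:=5\eta-\theta\bar\mu/2.$$

Since $\mu\ge0$, it follows that

$$X\le\chi\bar\mu-a^2+\big[(\bar\mu-2a)(u-a)+\chi(\mu-\bar\mu)\big]+\Big[(\mu-\bar\mu)(u-a)+\frac{|v_\perp|^2}{N-1}\Big].$$

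The vector $\zeta=(v-\bar v,\theta(\mu-\bar\mu))$ has mean zero and a density as in (F3). The first bracket equals $\langle b,\zeta\rangle$, with

$$|b|^2=(\bar\mu-2a)^2+\chi^2/\theta^2\le\tfrac54\bar\mu^2+16+25\eta^2/\theta^2.$$

In the second bracket, use $(\mu-\bar\mu)(u-a)\le[(u-a)^2+\theta^2(\mu-\bar\mu)^2]/(2\theta)$. The bracket is then at most $\langle Q\zeta,\zeta\rangle$, where $0\preceq Q\preceq I/(2\theta)$ and $\operatorname{tr}Q=1/\theta+1$.

Since $K\theta\ge8$,

$$\chi\bar\mu+\frac{5\bar\mu^2}{4K}\le5\eta\bar\mu-\frac{\theta\bar\mu^2}4\le\frac{25\eta^2}\theta.$$

Thus (2.5) and (4.1) yield

$$\ln\frac{Z_+}Z\le-\frac1{16}+\frac{30\eta^2}\theta+\frac{20}K+\frac2{K\theta}\le-\frac1{20}.\qquad∎$$

We can now prove the upper bound.

**Theorem 4.4.** Let $N\ge2$ and $0<\varepsilon\le1/2$. Let $f$ be convex and 1-Lipschitz on $\mathbb R^N$, with a minimizer in the unit ball. Then Algorithm 3.1 is a method of radius $1/(2N)$. It returns a trial point with error at most $\varepsilon$ after

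$$O\big(N^{3/2}\ln(1/\varepsilon)+N\ln^2(1/\varepsilon)\big)$$

evaluations.

**Proof.** The hypothesis of Lemma 4.1 holds after Step 0. As long as (4.3) holds, the three lemmas give the following.

- Each execution of Step 3 at least halves $\Delta$ and leaves $\Delta\ge\varepsilon/8$. So at most $J$ cycles are started.
- In each cycle, $\ln Z$ starts at most at $K/2$, falls by at least $1/20$ at each Step 5, and stays at least $-K/10$. So Step 5 is executed at most $12K+1$ times per cycle.
- When Step 4 returns to Step 1, the hypothesis of Lemma 4.1 holds again, by Lemma 4.2.

Consequently, up to and including a first operation that might violate (4.3), the lengths $\tau$ of all short steps sum to at most $13J$. Each short step multiplies the largest semi-axis of $E$, in the original coordinates, by at most $\beta\le e^\tau$. The normalized Lipschitz constant is therefore at most $e^{13J}/\Delta\le\Lambda$. Hence (4.3) is never violated.

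All trial points lie in $rE$, since $|\hat y|\le r$ and $1/K\le r$. Their number is at most $1+J(13K+2)$. ∎

## 5 - ELLIPSOID UPDATING STRATEGIES

We now consider the usual strategy. A *deepest cut method with threshold $\bar\omega$* repeats the following after each evaluation. It examines a family of cuts that includes the cut of the newest linearization, and it selects a deepest one. If the depth is at least $\bar\omega$, it updates $E$ with this cut, unweakened. Otherwise it proceeds to its next evaluation.

The implementation in [K1, Sections 5 and 6] is of this kind, with $\bar\omega=-1/(2N)$ and radius at most $1.2/(2N)$. Its cuts use the value at the last serious iterate, which equals $\bar f$ in our example.

We construct a function on which no stored cut is ever deep enough to be used again. In dimension $T$, one could use $T$ orthonormal subgradients, as in the classical lower bounds [N1]. We shall need orthogonality only between a single vector and a sum of consecutive vectors. This weaker property can be achieved for almost $N^2$ vectors in $\mathbb R^N$.

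In this section $o(1)$ refers to $N\to\infty$ and is uniform in all indices. Put

$$T=\lfloor N^2/\ln^4N\rfloor,\quad n=\lfloor N/\ln^2N\rfloor,\quad m=\lfloor N/\ln^3N\rfloor,\quad q=1-\frac1n,\quad\kappa=\frac15,\quad\gamma=\sqrt{1+\kappa^2}.$$

The first evaluation will give a central cut with inward unit normal $e_0$. We fix coordinates in which the resulting ellipsoid is the unit ball. They differ from the original ones by an affine map within $O(1/N)$ of the identity. The starting point becomes $y^0=-e_0/N$. Its linearization will be proportional to $\ell_0(x)=-\langle e_0,x\rangle-1/N$.

Choose unit vectors $\sigma_l\perp e_0$ by $\sigma_{l+1}=q^m\sigma_l+(1-q^{2m})^{1/2}\sigma'_l$, where each $\sigma'_l$ is a new orthogonal unit vector. For $1\le k\le T$ put $s_k=\sigma_{\lfloor k/m\rfloor}/\sqrt{2n}$. For $1\le k\le T+1$ put $S_k=\sum_{1\le i<k}s_i$. Since $m=o(n)$,

$$\langle s_i,s_k\rangle=(1+o(1))\,q^{|i-k|}/(2n). \tag{5.1}$$

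Let $F$ be the orthogonal complement of $e_0$ and all the $s_k$. Its dimension is $N-o(N)$.

Let $\omega=1/(7N)$, and let $\tau$ and $\beta$ be given by (2.1). Then $\beta\ge1$, $\beta^T=1+o(1)$, and $0<\lambda:=\beta^2/(1-\tau)^2-1=O(1/N)$. Start from $c_1=0$, $M_1=I$, and any $z_1\in F$ with $|z_1|^2=n/2$. For $k=1,\dots,T$ define

$$b_k=s_k-z_k/n,\qquad e_k=t_k\xi_k+b_k,\qquad d_k=e_k-\kappa e_{k-1},\qquad g_k=M_kd_k,$$

$$z_{k+1}=qz_k+t_k\xi_k,\qquad c_{k+1}=c_k+\frac\tau\gamma d_k,\qquad M_{k+1}=M_k+\lambda\frac{g_kg_k^{\mathsf T}}{|d_k|_{M_k}^2}. \tag{5.2}$$

Here $\xi_k$ is drawn uniformly from the unit sphere of a subspace $W_k$. This subspace consists of the vectors of $F$ orthogonal to $z_k$, to $M_k(b_k-\kappa e_{k-1})$, and to all eigenvectors of $P_k=M_k-I$ with eigenvalue above $1/\ln N$. The number $t_k>0$ is chosen so that $|d_k|_{M_k}=\beta^{k-1}\gamma$. We also put $\xi_0=e_0$ and $t_0=1$.

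Define

$$E_k=\{x:|x-c_k|_{M_k}\le\beta^{k-1}\},\qquad\ell_k(x)=\omega\gamma\beta^{2(k-1)}-\langle g_k,x-c_k\rangle.$$

The half-space $\{\ell_k\le0\}$ has depth $\omega$ in $E_k$. By (2.1), the corresponding update of $E_k$ is exactly $E_{k+1}$.

**Lemma 5.1.** Let $\delta_1,\dots,\delta_T$ be vectors of norm at most 1, each $\delta_k$ being chosen before $\xi_k$ is drawn. With probability $1-o(1)$ the construction is well defined, $|c_k|=o(1)$, and

$$|g_k-\xi_k+\kappa\xi_{k-1}|=o(1),\qquad\langle\xi_k,\delta_j\rangle=o(1)\quad\text{for }j\le k. \tag{5.3}$$

Moreover, for $1\le j\le T$ and every interval $\mathcal I\subset\{1,\dots,T\}$,

$$\Big\langle g_j,\sum_{i\in\mathcal I}d_i\Big\rangle=(1+\kappa^2)\mathbf 1_{j\in\mathcal I}-\kappa\mathbf 1_{j-1\in\mathcal I}-\kappa\mathbf 1_{j+1\in\mathcal I}+o(1). \tag{5.4}$$

**Proof.** Put $a_k=M_ke_k$ and $a_0=e_0$. Let $V_k$ consist of $z_1,\dots,z_k$ and all the vectors $S_i$ and $ns_i$. We stop the construction before step $k$ unless

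$$t_j,\ |a_j|,\ |g_j|,\ |\langle g_j,v\rangle|\le2\quad(1\le j<k,\ v\in V_k),\qquad|z_i|^2\le n\quad(i\le k). \tag{5.5}$$

Under (5.5), formula (5.2) gives

$$\operatorname{tr}P_k=O(T/N),\qquad\langle P_kv,v\rangle=O(T/N)=o(n)\quad\text{for }v\in V_k. \tag{5.6}$$

In particular, $\dim W_k\ge N/2$.

*Normalization.* The vector $nb_k$ is a difference of two members of $V_k$. Hence $|b_k|_{M_k}=o(1)$ and

$$|P_kb_k|^2\le\operatorname{tr}P_k\,\langle P_kb_k,b_k\rangle=O\big((T/(Nn))^2\big)=o(1).$$

Also $|P_k\xi_k|\le1/\ln N$ and $\|M_k-M_{k-1}\|=O(1/N)$. The equation for $t_k$ therefore has a positive solution, and

$$t_k^2-1=-\kappa^2(t_{k-1}^2-1)+o(1).$$

This recursion is a contraction. Thus $t_k=1+o(1)$ and $|a_k-\xi_k|=o(1)$. From $|z_{k+1}|^2=q^2|z_k|^2+t_k^2$ we get $|z_k|^2=(1+o(1))n/2$. By (5.2), $g_1=a_1-\kappa a_0$ and

$$g_k=a_k-\kappa a_{k-1}+O(1/N)\,g_{k-1}\qquad(k\ge2). \tag{5.7}$$

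This gives the first part of (5.3).

*Concentration.* Let $\Pi_i$ be the projection on $W_i$. Given the past, $\mathbb Ee^{\langle v,\xi_i\rangle}\le e^{|\Pi_iv|^2/N}$. Since $t_i\le2$ is an even function of $\xi_i$, also $\mathbb Ee^{\langle v,t_i\xi_i\rangle}\le e^{4|v|^2/N}$. Note that $z_k-q^{k-i}z_i=\sum_{i\le l<k}q^{k-1-l}t_l\xi_l$.

Let $v$ be determined before $\xi_i$ is drawn, and let $k\ge i$. By Chernoff's bound, with probability at least $1-N^{-10}$,

$$\langle v,\xi_i\rangle=O\big(|\Pi_iv|\sqrt{\ln N/N}\big),\qquad\langle v,z_k-q^{k-i}z_i\rangle=O\big(|v|\sqrt{n\ln N/N}\big). \tag{5.8}$$

We apply the first bound to the $\delta_j$ with $j\le i$, to the members of $V_i$, and to their images under $P_i$. We apply the second to $z_i$ and $a_{i-1}$. There are $O(N^4)$ events, so all of them hold with probability $1-o(1)$. Observe that $n\ln N/N=o(1)$. We obtain the second part of (5.3), and

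$$\langle z_i,z_k\rangle=\tfrac n2\big(q^{|k-i|}+o(1)\big).$$

*Inner products.* Let $v\in V_j$. By the choice of $W_j$ and (5.6), $|\Pi_jP_jv|^2\le\langle P_jv,v\rangle=o(n)$. Also $|\Pi_jv|^2\le n$. So (5.8) gives $\langle\xi_j,M_jv\rangle=o(1)$. By (5.6) and the Cauchy–Schwarz inequality, $\langle b_j,P_jv\rangle=O(T/(Nn))=o(1)$. Therefore

$$\langle a_j,v\rangle=\langle b_j,v\rangle+o(1)\qquad\text{for }v\in V_j. \tag{5.9}$$

For $k\le j$ this gives $\langle a_j,z_k\rangle=-\frac12q^{j-k}+o(1)$. Next,

$$\langle a_j,z_{j+1}\rangle=q\langle a_j,z_j\rangle+t_j\langle a_j,\xi_j\rangle=\tfrac12+o(1),$$

and (5.8) carries this to all $k>j$. Together with (5.1) and (5.9), we get

$$\langle a_j,z_k\rangle=\pm\tfrac12q^{|k-j|}+o(1),\qquad\langle a_j,S_k-S_j\rangle=\pm\tfrac12\big(1-q^{|k-j|}\big)+o(1). \tag{5.10}$$

The signs are plus for $k>j$ and minus for $k\le j$.

Relations (5.1), (5.9) and (5.10) bound every $|\langle a_j,v\rangle|$ with $j\le k$ and $v\in V_{k+1}$ by $1+o(1)$. By (5.7) and induction on $j$, the corresponding $|\langle g_j,v\rangle|$ are at most $1+\kappa+o(1)$. The error terms depend only on the bounds in (5.5) and (5.8). Thus (5.5) holds at step $k+1$, and the construction is never stopped.

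Finally, $\sum_{1\le i<k}e_i=z_k-z_1+S_k$. When the two relations (5.10) are added, the powers of $q$ cancel. Hence, for every interval $\mathcal I$,

$$\Big\langle a_j,\sum_{i\in\mathcal I}e_i\Big\rangle=\mathbf 1_{j\in\mathcal I}+o(1).$$

This remains true if the index 0 is allowed, because $e_0\perp e_i$ and $\langle a_i,e_0\rangle=o(1)$ for $i\ge1$. Now (5.4) follows from (5.7). By (5.1), $|S_k|^2=O(T)$, so $|c_k|=O(\sqrt T/N)=o(1)$. ∎

**Theorem 5.2.** For all sufficiently large $N$ there is a distribution of convex, polyhedral, 1-Lipschitz functions on $\mathbb R^N$, each with a minimizer in the unit ball, with the following property. Consider any deepest cut method, possibly randomized, with radius at most $2/(3N)$ and threshold $\bar\omega\in[-3/(4N),0]$. With probability $1-o(1)$, each of its first $\lfloor N^2/\ln^4N\rfloor$ trial points has error at least $1/(4N)$.

**Proof.** Let

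$$f=\tfrac12\max\{-1/(2N),\ \ell_0,\ \ell_1,\dots,\ell_T\}.$$

This function does not depend on the method. If the construction fails, or $f$ lacks the stated properties, take $f=0$ instead.

Simulate the method by answering its trial point $y^k$ with the linearization $\ell_k/2$, for $k=0,\dots,T$. We show by induction that the method holds $E_k$ when it chooses $y^k$, for $k\ge1$, and that these answers are the correct ones for $f$.

As long as this is so, $\delta_k=N(y^k-c_k)$ has norm at most $\frac23+o(1)$ and is chosen before $\xi_k$ is drawn. After a first failure we would set $\delta_k=0$. So Lemma 5.1 applies. Put $h=8/(7\gamma)$, the limit of $N\tau/\gamma$.

*Old cuts.* For $1\le j<k\le T+1$, (5.4) gives

$$N\ell_j(c_k)\le\gamma/7-(1-\kappa+\kappa^2)h+o(1)<-0.79.$$

Also $N\ell_0(c_k)\le-1+\kappa h+o(1)<-0.77$. On $E_k$, the function $\ell_j$ exceeds its value at the center by at most $\gamma+o(1)<1.02$. Hence

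$$\ell_j<0\ \text{ on }\ \tfrac3{4N}E_k\qquad\text{for all }0\le j<k. \tag{5.11}$$

In particular, $\ell_j(y^k)<0$ for $j<k$.

*The current cut.* By (5.3), for $k\ge1$,

$$N\ell_k(y^k)\ge\gamma/7-2\kappa/3-o(1)>0.01.$$

*Future cuts.* For $1\le j<k$, (5.3) and (5.4) give

$$N\ell_k(y^j)=\gamma/7-\kappa h+o(1)<-0.07.$$

The same holds for $j=0$ and $k\ge2$, since $\langle g_k,e_0\rangle=o(1)$. In the remaining case, $N\ell_1(y^0)=\gamma/7-\kappa+o(1)<0$.

Thus $\ell_k$ is the only active piece of $f$ at $y^k$, and the answers are correct. The least value found remains $\bar f=f(y^0)=0$.

*Updates.* The cut at $y^0$ has depth $0\ge\bar\omega$ and produces $E_1$. For $k\ge1$, the newest cut has depth $\omega\ge\bar\omega$. Its point nearest to $c_k$, in the norm of $E_k$, lies in $\frac1{7N}E_k$. By (5.11), this point belongs to every stored cut, and hence to every aggregate cut. So the newest half-space is the unique deepest cut, and the method passes to $E_{k+1}$. After each of these updates, (5.11) shows that all cuts have depth below $-3/(4N)$. No further update occurs, which completes the induction.

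By (5.3), $f$ is 1-Lipschitz in the original coordinates. By the estimates for old cuts, it attains its minimum $-1/(4N)$ at $c_{T+1}$, which lies in the original unit ball. All trial values are nonnegative. ∎

## 6 - CONCLUSIONS

Take $r=1/(2N)$ and $\varepsilon=1/(5N)$. With the updating rule implemented in [K1], every method needs $\Omega(N^2/\ln^4N)$ evaluations in the worst case. So the bundle saves at most a polylogarithmic factor over the classical ellipsoid method. With the same trust region and the same update formulas, Algorithm 3.1 needs $O(N^{3/2}\ln N)$ evaluations.

We have not shown that the exponent $3/2$ is optimal, and the lower bound does not cover updates with several simultaneous cuts. We also make no claim about the arithmetic cost of Algorithm 3.1. It would be of interest to obtain its rate with a bounded bundle and quadratic programming subproblems.
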